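\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A nearly tight time--memory trade-off for enumeration in fixed-rank quadratic optimization with box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'ik, \v{C}ern\'y and Rada maximize a quadratic function of fixed rank over a box in $\R^n$ by enumerating the faces of a zonotope, and they ask for an algorithm that needs less memory. We determine how far the memory of such an enumeration can be reduced. Let the Hessian have fixed rank $d$, and let the data be integer, factorized and read-only. With $s$ words of memory, $n^{\Omega(1)}\le s\le n$, we find a maximizer in time $\tO(n^d+n^{d+1}/s^d)$. If the maximizers are finitely many, we list all of them, each by $d$ coordinates, within the same bounds. Conversely, listing them with $S$ bits, $\log n\le S\le n/\log n$, takes time $\Omega(n^{d+1}/S^d)$. This lower bound is unconditional and allows randomization. It also holds for listing the vertices of \emph{any} zonotope in $\R^{d+1}$ with $n$ generators in general position, once the generators are randomly shuffled and slightly rescaled. Hence $n^{1/d}$ is the memory threshold for enumeration in time $\tO(n^d)$. For computing the optimal value alone, we prove the lower bound only when the quadratic form is replaced by a convex function given by an oracle.
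\end{abstract}

\section{Introduction}

\paragraph{The problem.}
Let $Q\in\Z^{n\times n}$ and $q,\ux,\ox\in\Z^n$ with $\ux<\ox$. This paper is about the memory needed to solve
\begin{equation}\label{eq:basic}
\max_{x\in\R^n}\ x\T Qx+q\T x\quad\text{s.t.}\quad \ux\le x\le\ox
\end{equation}
when $d:=\rank(Q+Q\T)\ge1$ is fixed. Note that $d\le 2r$ for $r:=\rank(Q)$.

Hlad\'ik, \v{C}ern\'y and Rada \cite{HCR} proved that \eqref{eq:basic} is polynomially solvable for fixed $r$. They enumerate the faces of a zonotope and solve a linear program for each face, $O(n^{2r+1})$ programs in total. The whole face lattice is kept in memory. They leave open whether less memory suffices, as it does in the positive semidefinite (psd) case, where the enumeration can be produced as a stream.

\paragraph{The limited-memory case and our contribution.}
We write $x\T Qx=(Gx)\T W(Gx)$, where $W$ is a rational $d\times d$ matrix and $G\in\Z^{d\times n}$ has columns $g_i$. The input consists of $W$ and $n$ \emph{records} $(g_i,q_i,\ux_i,\ox_i)$.\footnote{If $Q$ is given entrywise, let $G$ be a row basis of $Q+Q\T$. It is found in additional time $O(n^2)$ with $O(1)$ words, by greedily enlarging a nonsingular submatrix. Then $2W$ is the inverse of the corresponding principal submatrix.} The input is read-only and the output is write-only. A \emph{word} has $O(L+\log n)$ bits, where $L$ is the largest bit-size of an input number, and an operation on words takes unit time. Logarithms are binary, and $\tO$ hides a fixed power of $\log n$.

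If \eqref{eq:basic} has finitely many maximizers, then their images $Gx\in\R^d$ are distinct, since two maximizers with the same image span a segment of maximizers. To \emph{list the maximizers} means to print these images. Repetitions are allowed in all lists.

For fixed $\sigma>0$ and $n^\sigma\le s\le n$, we solve \eqref{eq:basic} with $O(s)$ words in time
\begin{equation}\label{eq:upper}
\tO\bigl(n^d+n^{d+1}/s^d\bigr).
\end{equation}
The same algorithm performs each of the three tasks below (Theorem~\ref{thm:alg}). Our main result is that for these tasks it is optimal up to logarithmic factors. With $S$ bits of memory, $\log n\le S\le n/\log n$, a randomized algorithm needs time
\begin{equation}\label{eq:lower}
\Omega\bigl(n^{d+1}/S^d\bigr)
\end{equation}
to do any of the following.
\begin{enumerate}
\item[(a)] List the maximizers of \eqref{eq:basic} when they are finitely many. The bound holds even if $Q$ is psd and wrong points may be printed as well (Theorem~\ref{thm:max}).
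\item[(b)] Maximize $\varphi(Gx)+q\T x$ over the box, where $\varphi\colon\R^d\to\R$ is convex and given by an oracle (Corollary~\ref{cor:oracle}).
\item[(c)] List the vertices of a zonotope in $\R^{d+1}$ whose $n$ generators are in \emph{general position}, meaning that every $d+1$ of them are linearly independent. The bound holds for every such zonotope after a random shuffling and a slight random rescaling of the generators (Corollary~\ref{cor:zono}).
\end{enumerate}
No complexity hypothesis is used, and data with $O(\log n)$ bits suffice. Thus, up to logarithmic factors, memory $n^{1/d}$ is necessary and sufficient to perform these tasks in time $\tO(n^d)$. We do not prove \eqref{eq:lower} for finding a single maximizer of an explicitly given quadratic function.

\paragraph{Related work.}
The zonotope approach to the psd case is due to Allemand et al.\ and Ferrez et al.\ \cite{AFLS,FFL}. Reverse search \cite{AF,FFL}, the algorithm of Rada and \v{C}ern\'y \cite{RC} and the topological sweep \cite{EG} avoid storing an arrangement, but they use memory at least linear in $n$. Karystinos and Liavas \cite{KL} generate the candidates in the psd case independently, from small index sets. The constant-memory end of our trade-off is an easy extension of that idea. The psd problem was recently shown to be W[1]-hard in the rank \cite{Das,DJ}. The resulting time bounds are conditional, do not fix the exponent, and do not concern memory.

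Geometric algorithms with sublinear memory are surveyed in \cite{BKM}. The closest upper bound we know is the self-reduction for $k$-SUM by Lincoln et al.\ \cite{LVWW}, which has the same shape as \eqref{eq:upper}. Our lower bounds follow the scheme of Borodin and Cook \cite{BC}. For $d=1$, bound \eqref{eq:lower} has the form of the trade-offs for sorting and unique elements \cite{BC,Beame}. Trade-offs that are nonlinear in $S$ were proved by Abrahamson \cite{Abr} for matrix problems. We know of no earlier trade-off of this kind for \eqref{eq:basic}, or for zonotopes of dimension three or more.

\section{The method}\label{sec:method}

An affine substitution in each variable, applied whenever a record is read, brings \eqref{eq:basic} to the form
\begin{equation}\label{eq:unit}
\max\ f(x):=\varphi(Gx)+q\T x\quad\text{s.t.}\quad x\in[0,1]^n,
\end{equation}
where $\varphi$ is a quadratic polynomial in $d$ variables. Put $a_i:=(g_i,q_i)\in\Z^{d+1}$ and assume $n>d$. The method has three steps:
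\begin{enumerate}
\item replacing the box by $\binom nd$ of its faces, indexed by the vertices of a hyperplane arrangement in $\R^d$,
\item cutting the arrangement into simplices met by $O(s)$ hyperplanes each, and
\item handling all vertices in one simplex with a single pass over the input.
\end{enumerate}

\subsection{Replacing the box by tiles}\label{sec:tiles}

Following Emiris and Canny \cite{EC}, perturb $a_i$ to
\[
\bigl(g_i(\eps),q_i(\eps)\bigr):=a_i+\eps\,(1,i,\dots,i^d).
\]
The determinant of any $d+1$ perturbed vectors, and that of any $d$ vectors $g_i(\eps)$, is an integer polynomial in $\eps$. Its leading coefficient is a nonzero Vandermonde determinant, and all its coefficients have $O(L+\log n)$ bits. By Cauchy's root bound, none of these polynomials vanishes on $(0,\eps_0]$ for a suitable $\eps_0=2^{-O(L+\log n)}$.

For such $\eps$, put $h_i(u):=g_i(\eps)\T u+q_i(\eps)$. The hyperplanes $h_i=0$ form a \emph{simple} arrangement: every $d$ of them meet in exactly one point, and no $d+1$ of them meet. For a $d$-element index set $B$, let $u_B$ be the corresponding vertex. Define the \emph{tile} $C_B$ and its \emph{offset} $b_B$ by
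\begin{align*}
C_B&:=\{x\in[0,1]^n \mid x_i=1\text{ if }h_i(u_B)>0,\ x_i=0\text{ if }h_i(u_B)<0\},\\
b_B&:=\sum_{i:\,h_i(u_B)>0}a_i .
\end{align*}
This is the classical tiling of a zonotope by parallelepipeds \cite{She}, pulled back to the box. For $i\notin B$, the number $h_i(u_B)$ is a ratio of two of the determinants above. Hence the tiles do not depend on $\eps\in(0,\eps_0]$. The algorithm uses $\eps=\eps_0$.

\begin{observation}\label{obs:tile}
For every $x\in[0,1]^n$, some tile contains a point $x'$ with $Gx'=Gx$ and $q\T x'\ge q\T x$.
\end{observation}

\begin{proof}
Let $x^\eps$ maximize $q(\eps)\T z$ subject to $G(\eps)z=G(\eps)x$ and $z\in[0,1]^n$. By complementary slackness, there is $u\in\R^d$ such that $x_i^\eps=1$ if $h_i(u)>0$ and $x_i^\eps=0$ if $h_i(u)<0$. The closure of the face of the arrangement containing $u$ has a vertex $u_B$. For $i\notin B$, the nonzero number $h_i(u_B)$ has the same sign as $h_i(u)$. Thus $x^\eps\in C_B$. The union of the tiles is compact, so any limit point of $x^\eps$ as $\eps\to0$ can serve as $x'$.
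\end{proof}

So the tiles contain a maximizer of \eqref{eq:unit}, and they contain all maximizers if these are finitely many. On $C_B$ we have $(Gx,q\T x)=b_B+\sum_{i\in B}x_ia_i$. Once $b_B$ is known, only a problem in $d$ variables remains.

We solve it in time $O(1)$ by means of stationary points, as in \cite{HCR}. For each of the $3^d$ faces of $C_B$, test whether $f$ has a unique stationary point on the affine hull of the face. If so, and if the point lies in the face, call it a \emph{candidate}. A maximizer over $C_B$ is stationary on the smallest face containing it. If it is not a candidate, then it lies on a line of stationary points, along which $f$ is constant. In that case there are infinitely many maximizers, one of which lies on a smaller face. Hence the candidates include a maximizer over $C_B$, and they include all of them if these are finitely many.

It remains to compute the offsets.

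\subsection{Cutting the arrangement}

A hyperplane \emph{crosses} a $d$-simplex if it meets its interior. We use the standard construction of cuttings from nets \cite{Cla,Cha}, with a streaming algorithm for the net.

\begin{lemma}\label{lem:cut}
There is a constant $c=c(d)$ with the following property. Let $2\le m\le n$, and let $\Delta$ be a simplex crossed by $\nu$ of the hyperplanes. Then $\Delta$ can be triangulated into $O((m\log m)^d)$ simplices, each crossed by at most $\nu/m$ hyperplanes. This takes deterministic time $O(n+(\nu+1)(m\log n)^c)$ and $O((m\log n)^c)$ words.
\end{lemma}

\begin{proof}
Put $\eta:=1/\bigl(m\binom{d+1}2\bigr)$. An $\eta$-net is a subset of the $\nu$ hyperplanes such that any two points strictly separated by more than $\eta\nu$ of them are strictly separated by a member of the subset. The underlying range space has bounded dimension, and its ranges can be listed in polynomial time. Bagchi et al.\ \cite[Section~4]{BCEG} compute an $(\eta/2)$-approximation of such a range space deterministically in one pass. The memory and the time per element are polynomial in $1/\eta$ and $\log n$. From it, Matou\v{s}ek's algorithm \cite[Lemma~2.2]{BCEG} extracts an $(\eta/2)$-net of size $O(m\log m)$ in polynomial time. This is an $\eta$-net of the original set.

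Subdivide $\Delta$ by the net. Triangulate each face recursively, by coning from its lexicographically least vertex. The number of $d$-simplices is at most the number of flags in the arrangement of the net and the facets of $\Delta$. A flag is determined by an ordered $d$-tuple of hyperplanes and $d$ choices of a side, so this number is $O((m\log m)^d)$.

A hyperplane crossing a new simplex strictly separates two of its vertices. No member of the net does so. Hence at most $\binom{d+1}2\eta\nu=\nu/m$ hyperplanes cross it.
\end{proof}

Every new vertex is an intersection of input hyperplanes and facets of $\Delta$. Therefore coordinates still have $O(L+\log n)$ bits after a constant number of nested applications.

\subsection{Handling one simplex}\label{sec:leaf}

Let $\Delta$ be crossed by at most $s$ hyperplanes. A hyperplane that meets $\Delta$ without crossing it contains a vertex of $\Delta$. As the arrangement is simple, at most $s+d(d+1)$ hyperplanes meet $\Delta$. In one pass we store them, and we add up the vectors $a_i$ for which $h_i$ is positive on all of $\Delta$.

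Any $d-1$ stored hyperplanes meet in a line (for $d=1$, the line is $\R$). Sort the intersections of this line with the other stored hyperplanes. Walk along the line and maintain the sum of the stored $a_i$ with $h_i>0$. At a vertex $u_B\in\Delta$, the two sums add up to $b_B$.

To avoid duplicates, \emph{report} $(B,b_B)$ only if the hyperplane just reached has the largest index in $B$, and $u_B+(\tau,\tau^2,\dots,\tau^d)$ is interior to $\Delta$ for all small $\tau>0$. The latter is a lexicographic test of constant size. The whole simplex takes time $\tO(n+s^d)$ and $O(s)$ words.

\subsection{The algorithm}

Algorithm~\ref{alg} puts the steps together. By Cramer's rule, its initial simplex can be chosen with coordinates of $O(L+\log n)$ bits.

\begin{algorithm}[ht]
\caption{Maximization with $O(s)$ words, where $n^\sigma\le s\le n$}\label{alg}
\begin{algorithmic}[1]
\STATE $k:=\lceil 2c/\sigma\rceil$;\ $m:=\max\{2,\lceil(n/s)^{1/k}\rceil\}$
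\STATE choose a simplex containing all vertices $u_B$ in its interior
\STATE subdivide it recursively to depth $k$ by Lemma~\ref{lem:cut}, in depth-first order
\FOR{each simplex $\Delta$ of depth $k$, as it is reached}
\FOR{each pair $(B,b_B)$ reported for $\Delta$ (Section~\ref{sec:leaf})}
\STATE evaluate $f$ at the candidates of $C_B$; keep $B$ and $x_B$ for the best one so far
\ENDFOR
\ENDFOR
\STATE print the best candidate, recovering its other coordinates in one pass
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $d\ge1$ and $\sigma\in(0,1]$. For $n^\sigma\le s\le n$, Algorithm~\ref{alg} solves \eqref{eq:basic} deterministically with $O(s)$ words in time $\tO(n^d+n^{d+1}/s^d)$. For integer data, tasks \textup{(a)--(c)} can be performed within the same bounds. All of this can also be done with $O(1)$ words in time $O(n^{d+1})$.
\end{theorem}

\begin{proof}
The simplices of depth $k$ cover the initial simplex and have disjoint interiors. So every tile is reported exactly once, and correctness follows from Section~\ref{sec:tiles}.

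We have $n/s\le m^k\le 2^kn/s$. At depth $j$ there are $\tO(m^{jd})$ simplices, each crossed by at most $n/m^j$ hyperplanes. For $j<k$, subdividing them takes time
\[
\tO\bigl(m^{jd}(n+nm^{c-j})\bigr)=\tO(nm^{kd})=\tO(n^{d+1}/s^d),
\]
because $j(d-1)+c\le kd$. The simplices of depth $k$ take time $\tO((n/s)^d(n+s^d))$. At most $k$ triangulations are stored at once, and each needs $O(n^{\sigma/2}\log^c n)=O(s)$ words.

For (a), run the algorithm a second time and print the images of the optimal candidates. For (b), Observation~\ref{obs:tile} and convexity show that it suffices to evaluate the objective at the $2^d$ vertices of each tile. For (c), apply the construction to the generators $a_i$. In general position the perturbation preserves the signs of all determinants of order $d+1$. Hence the sets $b_B+\sum_{i\in B}[0,1]a_i$ and their reflections in the center are the facets of the zonotope, and we print their vertices.

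With $O(1)$ words, compute each offset by a separate pass.
\end{proof}

\section{The lower bounds}\label{sec:lower}

We work with branching programs \cite{BC}. A \emph{program} with time $T$ and $S$ bits has $2^S$ states and makes $T$ steps. In each step it reads one record, prints at most one item (a number or a point), and changes its state. The position read is an arbitrary function of the step number and the state. The item and the new state may also depend on the record. A randomized program is a probability distribution on deterministic ones.

On data with $O(\log n)$ bits, an algorithm with $s$ words is such a program with $S=O(s\log n)$. Throughout this section, $n$ is sufficiently large and
\[
\log n\le S\le n/\log n .
\]

The idea is that, within $n/8$ steps, a program can determine only $O(S/\log n)$ independent sums of many records, and $k$ such sums yield only $O(k^d)$ of the required outputs.

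\subsection{Splitting a computation into segments}

Our inputs are obtained by generating records $1,\dots,n$ from a finite distribution and storing them in an independent, uniformly random order. A \emph{segment} is a deterministic program with $t:=\lfloor n/8\rfloor$ steps and unlimited memory. Let $R$ be the set of indices of the records that it reads.

We use two facts. First, whatever the contents of the records, each newly read position holds a uniformly random unread record. So every fixed index set $E$ satisfies
\begin{equation}\label{eq:read}
\Pr[E\subseteq R]\le (t/n)^{|E|}\le 8^{-|E|}.
\end{equation}
Second, once the order is fixed, a given run of the segment occurs exactly when the records read in that run have the given contents. Conditioning on the order and the run therefore imposes no other condition on the records.

\begin{lemma}\label{lem:segment}
Fix $\alpha,c_1,c_2>0$. Suppose that a random input determines a sequence of $K$ items, called targets, where $c_1(n/\log n)^d\le K\le n^{d+1}$. Suppose that for every segment and every integer $k\ge1$,
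\begin{equation}\label{eq:segment}
\Pr[\text{the segment prints more than $c_2k^d$ of the targets}]\le 3n^{-k}.
\end{equation}
Then a randomized program with $S$ bits that prints at least $\alpha K$ of the targets in expectation has $T=\Omega(n^{d+1}/S^d)$.
\end{lemma}

\begin{proof}
By averaging, we may assume that the program is deterministic. We may also assume $T\le n^{d+1}$. Split the steps into $\lceil T/t\rceil$ intervals of length at most $t$. An interval together with a starting state defines a segment. Put $k:=\lceil S/\log n\rceil+2d+2$. The probability that any of these segments prints more than $c_2k^d$ targets is at most $n^{d+1}2^S\cdot3n^{-k}\le3n^{-d-1}$. Hence
\[
\alpha K\le\lceil T/t\rceil\,c_2k^d+3 .
\]
Since $k=O(S/\log n)$, we get $\lceil T/t\rceil=\Omega((n/S)^d)$. The right-hand side tends to infinity, so the rounding can be dropped.
\end{proof}

\subsection{Hiding the maximizers}\label{sec:hiding}

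We construct an objective $f(x)=\|Gx\|^2+q\T x$ on $[0,1]^n$ whose maximizers project onto a grid. (A product construction with many tied optima also appears in \cite{Das}.) Each coordinate of the grid is then moved by a random amount. This amount is concealed in $\Theta(\log n)$ records by the standard device of additive secret sharing.

\paragraph{The grid.}
Put
\[
\ell:=2\lceil\log n\rceil,\qquad m:=\lfloor n/(2d\ell)\rfloor-1,\qquad N:=n^{13},\qquad \Lambda:=2\ell N .
\]
Form $d$ \emph{chains} of variables, one for each row of $G$. A variable has a nonzero entry only in the row of its chain, so $f$ is a sum of separate functions of the chains. Leftover variables get $g_i=0$ and $q_i=-1$, and they vanish in every maximizer. We describe one chain, writing $g_i$ for the nonzero entry.

The chain consists of blocks $1,\dots,m+1$ with $2\ell$ variables each. Initially, every variable of block $j$ has
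\[
(g_i,q_i)=\bigl(N,\,-(2j-1)\Lambda N\bigr).
\]
Let $x^{(j)}$, $0\le j\le m+1$, be the indicator vector of the first $j$ blocks. Among the binary vectors with $2\ell j+\rho$ ones, $0\le\rho<2\ell$, the best are those that fill the blocks in order. Their value is
\[
N^2\bigl[(2\ell j+\rho)^2-2\ell\bigl(2\ell j^2+(2j+1)\rho\bigr)\bigr]=-N^2\rho(2\ell-\rho).
\]
All values at binary vectors are multiples of $N^2$. So the vectors $x^{(j)}$ have value $0$, and all other binary vectors have value at most $-N^2$.

\paragraph{The shares.}
Do the following independently for each chain and each $j=1,\dots,m$. Choose $\xi$ uniformly from $\{1,\dots,n^3\}$. Choose \emph{shares} $(z_1,z_1'),\dots,(z_{\ell-1},z'_{\ell-1})$ independently and uniformly from the square $\{-n^9,\dots,n^9\}^2$. Define the last share by
\[
\sum_{i=1}^{\ell}(z_i,z_i')=(\xi,-\xi^2).
\]
For $i=1,\dots,\ell$, add the vector $(z_i,\ z_i'-2j\Lambda z_i)$ to the $i$th record of block $j$, and subtract it from the $(\ell+i)$th record of block $j+1$. These $2\ell$ records form a \emph{group}, whose \emph{position} is $j\Lambda+\xi$. Different groups are disjoint.

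\begin{observation}\label{obs:grid}
The maximum of $f$ over $[0,1]^n$ is $0$, and it is attained at exactly $(m+2)^d$ points. Their images include the $m^d$ points obtained by choosing the position of one group in each chain.
\end{observation}

\begin{proof}
Consider one chain. At $x^{(0)}$ and $x^{(m+1)}$ the modifications contribute nothing. At $x^{(j)}$, $1\le j\le m$, those of the earlier groups cancel. The image is therefore $j\Lambda+\xi$, and the value is
\[
(j\Lambda+\xi)^2-j^2\Lambda^2-\xi^2-2j\Lambda\xi=0 .
\]
All coordinates of shares are at most $n^{10}$ in absolute value, and $j\Lambda\le nN$. So each $g_i$ changes by at most $n^{10}$, and each $q_i$ by at most $3n^{11}N$. The value at a binary vector changes by at most $5n^{12}N+n^{22}<N^2$. Thus all other binary vectors still have negative values.

Since $f$ is convex, its maximum is $0$. A non-binary maximizer would make an edge of the box optimal, but no two of the optimal binary vectors are adjacent.
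\end{proof}

\begin{theorem}\label{thm:max}
Fix $d\ge1$ and let $\log n\le S\le n/\log n$. Consider the instances of \eqref{eq:basic} on $[0,1]^n$ with a psd matrix of rank $d$, integer data of $O(\log n)$ bits and finitely many maximizers. Suppose that on each of them a randomized program with $S$ bits prints the images of all maximizers, possibly among other points, with probability at least $1/2$. Then
\[
T=\Omega\bigl((n/\log n)^d+n^{d+1}/S^d\bigr).
\]
\end{theorem}

\begin{proof}
The targets are the $m^d=\Theta((n/\log n)^d)$ points of Observation~\ref{obs:grid}. They are distinct, which gives the first term. For the second term we verify \eqref{eq:segment} and apply Lemma~\ref{lem:segment}. Fix a segment. There are fewer than $n$ groups.

Call a group \emph{heavy} if at least $\ell$ of its records are read. By \eqref{eq:read}, $k$ given groups are all heavy with probability at most $(4^\ell8^{-\ell})^k\le n^{-2k}$. So there are $k$ or more heavy groups with probability at most $n^{-k}$.

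Call a group \emph{extreme} if a coordinate of one of its first $\ell-1$ shares exceeds $n^9-n^6$ in absolute value. This happens independently for different groups, with probability at most $2\ell n^{-3}\le n^{-2}$. So there are $k$ or more extreme groups with probability at most $n^{-k}$.

Now condition on the order and the run. In a group that is not heavy, there is a share neither of whose two records was read. Let $i$ be the first such index, and condition also on all other shares of that group. The groups remain independent. If $i=\ell$, then $\xi$ is still uniform on $\{1,\dots,n^3\}$. If $i<\ell$, then each value of $\xi$ determines the $i$th share, and $\xi$ is uniform on the values for which that share lies in the square. Changing $\xi$ moves each coordinate of the share by less than $n^6$. So no value is excluded unless the group is extreme.

Call a group \emph{hidden} if it is not heavy and no value of $\xi$ is excluded. The conditioning determines the hidden groups and the at most $n$ printed points. The position of a hidden group occurs as the corresponding coordinate of a printed point with probability at most $n/n^3$, independently for different groups. This happens for $k$ or more hidden groups with probability at most $n^kn^{-2k}=n^{-k}$.

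Every group is heavy, extreme or hidden. With probability at least $1-3n^{-k}$, therefore, fewer than $3k$ groups have their position printed. In that case at most $(3k)^d$ targets are printed.
\end{proof}

All maximizers in this construction are binary, so the theorem also applies to the binary psd problem with a linear term. Entrywise access to $Q=G\T G$ does not help, since an entry is computed from two records.

The same instances give a bound for a problem with a one-bit answer. Here a step may send a point to an oracle, and use the reply, instead of printing.

\begin{corollary}\label{cor:oracle}
Fix $d\ge1$ and let $\log n\le S\le n/\log n$. In \eqref{eq:unit}, let $\varphi\colon\R^d\to\R$ be an arbitrary convex function, given by an oracle for values and subgradients. A randomized program with $S$ bits that decides, with error at most $1/3$, whether the optimal value is positive has $T=\Omega((n/\log n)^d+n^{d+1}/S^d)$.
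\end{corollary}

\begin{proof}
Take $G$ and $q$ as above. For $\varphi_*(y):=\|y\|^2$, the optimal value is $0$. For a target $p\in\Z^d$, the convex function
\[
\varphi_p(y):=\max\bigl\{\|y\|^2,\ 2p\T y-\|p\|^2+\tfrac15\bigr\}
\]
gives the optimal value $1/5$. The two oracles agree unless $\|y-p\|^2\le1/5$, and every such $y$ rounds to $p$. So for each input and each target $p$, the run with $\varphi_*$ queries a point that rounds to $p$ with probability at least $1/3$.

Let the program answer the queries to $\varphi_*$ itself and print the rounded query points. It then prints a third of the targets in expectation. The proof of Theorem~\ref{thm:max} applies.
\end{proof}

\subsection{Selecting distant cells}

The instances above are special. We next show that the cost of enumeration does not come from their geometry.

Let affine functions $h_1,\dots,h_n$ define an arbitrary simple arrangement in $\R^d$. Identify each full-dimensional cell with the vector $x\in\{0,1\}^n$ that has $x_i=1$ exactly when $h_i>0$ on the cell. Let $Y$ be the set of these vectors. Then $|Y|=\sum_{j\le d}\binom nj$. The VC-dimension of $Y$ is at most $d$, since $d+1$ hyperplanes form fewer than $2^{d+1}$ cells.

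We need many cells at large mutual Hamming distance. A cell can have $n$ neighbors, so a worst-case bound on the sizes of Hamming balls is not enough. Instead we combine sampling in the manner of Clarkson and Shor \cite{CS} with a sum-of-squares bound of the kind studied in \cite{AMS}.

\begin{lemma}\label{lem:pack}
Fix $\beta>0$. Let $Y'\subseteq Y$ with $|Y'|\ge\beta n^d$, and let $\delta\ge1$. Then $Y'$ has a subset $X$ of size $\Omega((n/\delta)^d)$ with pairwise Hamming distances at least $\delta$. The constant depends only on $d$ and $\beta$.
\end{lemma}

\begin{proof}
Let $X$ be an inclusion-maximal subset of $Y'$ with pairwise distances at least $\delta$. Put $\nu:=\lfloor n/(2\delta)\rfloor$. If $\nu<2d$, the claim is trivial, so assume $\nu\ge2d$.

Every cell has a vertex, and every vertex belongs to $2^d$ cells. So the cells of $Y'$ have at least $\beta2^{-d}n^d$ distinct vertices. By maximality, each such vertex $u$ is strictly separated from some cell $x(u)\in X$ by fewer than $\delta$ hyperplanes.

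Sample a uniformly random set of $\nu$ hyperplanes. \emph{Mark} the cells of the sampled arrangement that contain a cell of $X$. The $d$ hyperplanes through $u$ are sampled with probability at least $(\nu/2n)^d$. Given this, any other hyperplane is sampled with probability at most $1/(2\delta)$. So with conditional probability at least $1/2$, no sampled hyperplane separates $u$ from $x(u)$, and then $u$ is a vertex of a marked cell. Let $m_j$ be the number of distinct $j$-faces of marked cells. For some sample,
\begin{equation}\label{eq:marked}
m_0\ge\beta2^{-2d-1}\nu^d,\qquad m_d\le|X| .
\end{equation}

Let $\kappa(F)$ be the number of facets of a face $F$. We use the zone theorem \cite{ESS}: in an arrangement of at most $\nu$ hyperplanes in $\R^j$, the cells that have a facet in one given hyperplane have $O(\nu^{j-1})$ facets in total. Summing over the hyperplanes gives $\sum_F\kappa(F)^2=O(\nu^j)$, where $F$ runs over all cells. Apply this inside each of the $\binom{\nu}{d-j}$ flats of dimension $j$ of the sample. It follows that the sum of $\kappa(F)^2$ over all $j$-faces is $O(\nu^d)$.

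Each $(j-1)$-face of a marked cell is a facet of a $j$-face of that cell. By the Cauchy--Schwarz inequality,
\[
m_{j-1}^2\le m_j\cdot O(\nu^d),\qquad j=1,\dots,d .
\]
Starting from \eqref{eq:marked}, we obtain $m_j=\Omega(\nu^d)$ for $j=1,\dots,d$ in turn. Thus $|X|=\Omega(\nu^d)$.
\end{proof}

\subsection{Handling every simple arrangement}

\begin{theorem}\label{thm:every}
Fix $d\ge1$ and $\alpha>0$, and let $\log n\le S\le n/\log n$. Let $Y$ be the set of cells of any simple arrangement of $n$ hyperplanes in $\R^d$, and let $\psi\colon Y\to\R$ be arbitrary. Let $w_1,\dots,w_n$ be independent random numbers with finite supports, none of which takes any value with probability above $n^{-d-3}$. The input consists of the records $(i,w_i)$ in uniformly random order.

Suppose that a randomized program with $S$ bits prints the number $\psi(x)+w\T x$ for at least $\alpha|Y|$ cells $x\in Y$ in expectation. Then $T=\Omega(n^{d+1}/S^d)$. The program may depend on $Y$, $\psi$ and the distribution of $w$. The constant depends only on $d$ and $\alpha$.
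\end{theorem}

\begin{proof}
Let $Y'$ be the set of cells whose number is printed with probability at least $\alpha/2$. Then $|Y'|\ge\alpha|Y|/2$. Take $X\subseteq Y'$ from Lemma~\ref{lem:pack}, with $\delta:=2(d+2)\lceil\log n\rceil$. The targets are the numbers $\psi(x)+w\T x$, indexed by $x\in X$. We have $|X|=\Omega((n/\log n)^d)$ and $|X|\le n^{d+1}$, and at least $\alpha|X|/2$ targets are printed in expectation. By Lemma~\ref{lem:segment}, it suffices to verify \eqref{eq:segment}.

Fix a segment. Let $U$ be the complement of $R$, and let $P\subseteq X$ be the set of cells whose target it prints.

\emph{The records that were read.}
For $x,x'\in X$, let $D(x,x')$ be the set of coordinates in which they differ. Start with $E=\emptyset$. While some pair satisfies
\[
D(x,x')\subseteq R\quad\text{and}\quad|D(x,x')\setminus E|\ge\delta/2,
\]
add the $\delta/2$ smallest elements of $D(x,x')\setminus E$ to $E$. If this lasts for $k$ rounds, then the first $k$ pairs determine a subset of $R$ of size $k\delta/2$. By \eqref{eq:read} and a union bound over the sequences of pairs, this has probability at most
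\[
|X|^{2k}\,8^{-k\delta/2}\le\bigl(n^{2d+2}2^{-\delta}\bigr)^k\le n^{-k}.
\]
Otherwise the process ends with $E\subseteq R$ and $|E|<k\delta/2$. Any two distinct members of $X$ that agree on $U$ then differ in more than $\delta/2$ coordinates of $E$.

\emph{The records that were not read.}
Condition on the order and the run. This fixes $U$, the weights outside $U$, and the at most $n$ printed numbers. The weights $w_i$, $i\in U$, keep their original joint distribution.

Take $k$ members of $X$ whose restrictions to $U$ are linearly independent, and assign a printed number to each. Equating the targets with these numbers gives a linear system of rank $k$ in the unread weights. Choose $k$ independent columns and condition on the other weights. The system then has a unique solution, so it holds with probability at most $n^{-(d+3)k}$. There are at most $(|X|n)^k\le n^{(d+2)k}$ such systems.

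Hence, with probability at least $1-n^{-k}$, the restrictions of the members of $P$ to $U$ span a space of dimension less than $k$. In that case there is $J\subseteq U$ with $|J|<k$ such that the projection to $J$ is injective on this space.

\emph{Counting.}
Suppose that neither of the two exceptional events occurs. Two distinct members of $P$ either differ on $J$, or agree on $U$ and so differ in more than $\delta/2$ coordinates of $E$. Give mass $1$ to each coordinate in $J$ and mass $2/\delta$ to each coordinate in $E$. The total mass is less than $2k$, and any two members of $P$ differ on a set of mass at least $1$.

Haussler's packing theorem \cite{Hau} states the following. If a family of binary vectors has VC-dimension at most $d$, and any two members differ on a set of measure at least $\eta$ under some probability measure on the coordinates, then it has at most $e(d+1)(2e/\eta)^d$ members. Taking $\eta=1/(2k)$ gives $|P|\le e(d+1)(4ek)^d$. This proves \eqref{eq:segment}.
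\end{proof}

The theorem applies directly to the method of \cite{HCR}. Take any instance of \eqref{eq:unit} for which the hyperplanes $g_i\T u+q_i=0$ form a simple arrangement. Shuffle the variables, and replace $q$ by $q+w$, with $w$ as in the theorem and so small that $Y$ is unchanged. Each $x\in Y$ uniquely maximizes a linear function $(G\T u+q+w)\T x$ over the box. It thus corresponds to a vertex of the zonotope in \cite{HCR}, where the method evaluates the objective. Taking $\psi=f$, we see that evaluating even a fixed fraction of these values takes time \eqref{eq:lower}, however the enumeration is organized.

\begin{corollary}\label{cor:zono}
Fix $d\ge1$ and let $\log n\le S\le n/\log n$. Let $a_1,\dots,a_n\in\Z^{d+1}$ be any vectors in general position. Choose $\theta_1,\dots,\theta_n$ independently and uniformly from any set of $n^{d+3}$ positive integers, and present the vectors $\theta_ia_i$ in uniformly random order. A randomized program with $S$ bits that prints all vertices of $\sum_i[0,1]\theta_ia_i$ with probability at least $1/2$ has $T=\Omega(n^d+n^{d+1}/S^d)$.
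\end{corollary}

\begin{proof}
In a generic basis we have $a_i=(g_i,q_i)$, where every $d$ of the $g_i$ are linearly independent and every $q_i$ is nonzero. The hyperplanes $g_i\T u+q_i=0$ form a simple arrangement. If $u$ lies in the cell $x\in Y$, then $\sum_ix_i\theta_ia_i$ is the unique point of the zonotope that maximizes the functional $(u,1)$. Different cells give different vertices, so $T\ge|Y|=\Omega(n^d)$.

The last coordinate of this vertex is $w\T x$, where $w_i:=\theta_iq_i$. The record $(i,w_i)$ determines $\theta_ia_i$. Now apply Theorem~\ref{thm:every} with $\psi=0$.
\end{proof}

By choosing large consecutive integers for the $\theta_i$, the ratios $\theta_i/\theta_j$ can be made as close to $1$ as desired.

\section{Concluding remarks}

The face lattice in \cite{HCR} need not be stored. Since $d\le2r$, a constant number of words already gives time $O(n^{2r+1})$. With $O(n^{1/d})$ words the time drops to $\tO(n^d)$. Between these ends, memory $n^\sigma$ with $0<\sigma\le1/d$ gives the exponent $d+1-\sigma d$, and this exponent is optimal for tasks (a)--(c).

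The lower bounds concern coordinates and objective values. The index sets $B$ alone can be printed with $O(1)$ words and without reading the input; it is their offsets that are expensive.

Two questions remain. The first is to close the polylogarithmic gap between \eqref{eq:upper} and \eqref{eq:lower}, and to attain \eqref{eq:upper} for all $s=n^{o(1)}$. The second is whether a single maximizer of \eqref{eq:basic} can be found in time $\tO(n^d)$ with $n^{1/d-\Omega(1)}$ words. By Corollary~\ref{cor:oracle}, such an algorithm would have to exploit more than the values and subgradients of a general convex $\varphi$, already in the psd case.

\end{document}
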